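# On the Approximability of Disagreement Discrepancy: A Lifted Surrogate Attains the Optimal Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds and tests for distribution shift rely on a critic that agrees with a deployed classifier on source data and disagrees with it on target data. They are only as trustworthy as the optimization of this critic, and existing surrogate losses carry no guarantee for the linear critics used in practice. We determine the best fraction of the optimum that can be attained efficiently. The source may be log-concave, or any Gaussian-smoothed distribution with bounded covariance, provided no class is negligible. The target is arbitrary. For any fixed number of classes, a concave surrogate on covariance matrices yields, in polynomial time, a critic attaining nearly half of the maximal disagreement discrepancy, where the benchmark's source penalty is inflated by a dimension-free constant. Exceeding one half is NP-hard whatever that constant. When the number of classes grows, every polynomial approximation factor is NP-hard, yet for log-concave sources we still obtain a valid, nontrivial error certificate in fully polynomial time. Both algorithms rest on a rigidity theorem for multiclass linear classifiers.

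## 1 Introduction

A classifier deployed on new data usually has to be assessed without new labels. One approach asks how far a second model, the *critic*, can depart from the classifier on the target while staying close to it on the source. The largest such gap is the maximal *disagreement discrepancy*. It underlies the error bound of Rosenfeld & Garg (2023) and the shift test of Ginsberg et al. (2023).

These methods need an upper bound on a maximum, whereas training a critic gives a lower bound. A poorly optimized critic therefore makes an unsafe classifier look safe. Marchant et al. (2026) made this issue central. They showed that earlier surrogates are not Bayes consistent, proposed a replacement, and found that adversarial target data can break the error bound under every surrogate they tested. Bayes consistency concerns unrestricted critics and unlimited data and computation. It leaves open whether the discrepancy of a restricted class can be maximized efficiently against an arbitrary target.

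We answer this question for linear critics on frozen features, under a regularity condition on the source alone. The existing surrogates can attain none of the optimum, even for a Gaussian source in the plane. We instead optimize the covariance of a *random* critic, which gives an objective that is both bounded and concave. For a fixed number of classes, rounding its maximizer recovers a fraction $1/2-\gamma$ of the optimum taken at a constant multiple of the source penalty (Theorem 7). The fraction $1/2$ is optimal (Theorem 8). Slightly more than twice the critic's held-out discrepancy then gives a provable error bound (Corollary 9).

The main difficulty is multiclass geometry. Two classes need not share a boundary on the source, so a critic can agree with the classifier there while having very different weights. We prove that this freedom lies almost entirely within the span of the classifier's logits (Theorem 6). Within that span it can encode NP-hard problems as the number of classes grows. However, it affects little source mass, and this leads to a certificate that runs in time polynomial in the number of classes (Theorem 10).

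## 2 Related Work

### 2.1 Disagreement Discrepancy and Its Surrogates

Disagreement discrepancy fixes one of the two models in the $\mathcal H\Delta\mathcal H$-divergence (Ben-David et al., 2010). Similar quantities appear in Kuroki et al. (2019) and Zhang et al. (2019). Rosenfeld & Garg (2023), Ginsberg et al. (2023) and Marchant et al. (2026) optimize it through losses on the critic's logits. Our counterexample for these losses adapts the known sensitivity of convex losses to outliers (Ben-David et al., 2012). We use none of the consistency theorems from this line of work.

### 2.2 Certification under Shift and Related Techniques

The closest algorithms come from testable learning with distribution shift (TDS). Klivans et al. (2024a) treat homogeneous halfspaces under log-concave sources, and Goel et al. (2024) add tolerance to small shifts. Chandrasekaran et al. (2024) prove that discrepancy is hard to compute in general and give efficient testers for a localized version. Their learner for balanced intersections of halfspaces needs a Gaussian source and exponential time in the number of halfspaces. Chandrasekaran et al. (2026) handle a constant number of halfspaces under log-concave sources at constant accuracy.

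These testers must accept targets that resemble the source or lie in a prescribed well-behaved family. To our knowledge, no earlier efficient algorithm approximates the discrepancy for every target, even with two classes. Some conditions on the source are needed: distribution-free certification of halfspaces is as hard as learning DNF formulas (Klivans et al., 2026), and very unbalanced classes face statistical query lower bounds (Klivans et al., 2024b).

We borrow several ideas. Gaussian rounding goes back to Goemans & Williamson (1995). Semidefinite relaxations of directional tail mass appear in mean estimation (Hopkins, 2020; Depersin & Lecué, 2022), and spectral tests near a decision boundary appear in Gollakota et al. (2023). Lemma 13 adapts the exponential reweighting that Delalande & Mérigot (2023) use for stability of optimal transport. Theorem 10 uses version spaces, as do El-Yaniv & Wiener (2010) and Balcan et al. (2023). Its analysis needs a multiclass counterpart of the disagreement coefficient bound of Balcan & Long (2013).

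## 3 Problem Setting and Preliminaries

Let $S$ and $T$ be source and target distributions on a feature space $\mathbb R^d$, with $K\ge2$ classes. Write $\bar x=(x,1)$. We identify an affine function $a(x)=\langle a,\bar x\rangle$ with its coefficient vector, which has Euclidean norm $\|a\|$ and linear part $\nabla a$. Running times suppress polynomial factors in the bit length of the data and ignore the rounding of real numbers.

### 3.1 Models

A linear classifier $f\in\mathcal H$ has affine scores $f_1,\dots,f_K$ and predicts $f(x)=\min\arg\max_i f_i(x)$. The reference model $h\in\mathcal H$ is given, and we normalize $h_1=0$.

Let $E$ be the span of the vectors $\nabla h_i$, and let $P$ be the orthogonal projection onto $E$. Then $\dim E<K$. A *logit critic* is one whose gradients lie in $E$, so that it is an affine function of the logits of $h$. These are the default critics of Marchant et al. (2026).

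A critic is *nondegenerate* if its score functions are distinct. For such critics we set
$$a^f_{ij}=\frac{f_i-f_j}{\|f_i-f_j\|},\qquad \rho(f,b)=\max_{i\ne j}\|a^f_{ij}-a^b_{ij}\|.$$

### 3.2 Disagreement Discrepancy

**Definition 1 (Disagreement discrepancy).** Let $R_S(f)=S(f\ne h)$ and $R_T(f)=T(f\ne h)$. For $\lambda\ge1$, define
$$\mathrm d_\lambda(f)=R_T(f)-\lambda R_S(f),\qquad \Delta_\lambda=\sup_{f\in\mathcal H}\mathrm d_\lambda(f).$$

Up to scaling, this is the objective of Marchant et al. (2026) with one reference model and $\alpha=1/\lambda$. Rosenfeld & Garg (2023) take $\lambda=1$. Over all measurable critics, the supremum is the Bayes value $\Delta^{\rm all}_\lambda=\sup_A\,[T(A)-\lambda S(A)]$.

### 3.3 Regular Sources

We place no condition on $T$. Write $S_F$ for the marginal of $S$ on a subspace $F$.

**Definition 2 (Regular source).** Let $B\ge1$ and $0<\beta\le1/K$. The source is *$(B,\beta)$-regular* for $h$ if both of the following hold.

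- **(R1)** $S(|a|\le|v|)\le B\|v\|$ for all affine $a,v$ with $\|a\|=1$.
- **(R2)** Every subspace $F\supseteq E$ of dimension at most $2K$ carries an isotropic log-concave distribution $Q\le B\,S_F$ under which each class of $h$ has mass at least $\beta$.

**Proposition 3.** *Suppose each class of $h$ has source mass at least $\beta_0>0$.*

*(a) If $S$ is isotropic log-concave, it is $(O(1),\beta_0)$-regular.*

*(b) Let $S$ be the law of $Y+N$, where $N\sim\mathcal N(0,I)$ is independent of $Y$, $\mathbb EY=0$ and $\operatorname{Cov}Y\preceq\sigma^2I$. Then $S$ is regular with $B,\beta$ depending only on $K,\sigma,\beta_0$.*

Part (b) includes Gaussian mixtures with a shared covariance and any number of components. The proof is in Appendix B.

## 4 Approximability of Disagreement Discrepancy

We first state the guarantee we seek and show that existing surrogates miss it. We then describe the critics that nearly agree with $h$, use this description to build a new surrogate, and prove matching hardness results.

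### 4.1 Failure of Prior Surrogates

**Definition 4 (Approximate maximizer).** A critic $g$ is a *$(c,C,\epsilon)$-maximizer* at $\lambda$ if $\mathrm d_\lambda(g)\ge c\,\Delta_{C\lambda}-\epsilon$.

The value of such a critic gives an upper bound on $\Delta_{C\lambda}$, which is what the applications require. For $K=2$, the surrogates of Rosenfeld & Garg, Ginsberg et al. and Marchant et al. coincide. They give no guarantee of this kind.

**Proposition 5.** *Let $S=\mathcal N(0,I_2)$ and let $h$ classify by the sign of $x_1$. For all $\lambda,C\ge1$ and $\epsilon\in(0,1/2)$, there is a four-point target with $\Delta_{C\lambda}\ge1-2\epsilon$ on which the exact minimizers of these surrogates over $\mathcal H$ have $\mathrm d_\lambda=0$.*

### 4.2 Reduction to Logit Critics

Given $f$, let $f\circ P$ be the logit critic with scores $f_i(Px)$. The following theorem is proved in Appendix C.

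**Theorem 6 (Rigidity).** *Let $S$ be $(B,\beta)$-regular for $h$, and put $L=c_0BK\beta^{-5/2}$ for a sufficiently large universal constant $c_0$. If $f\in\mathcal H$ has $LR_S(f)<1$, then $f$ and $f\circ P$ are nondegenerate and*
$$\rho(f,f\circ P)\le2L\,R_S(f).$$

The bound is linear in the disagreement and independent of the dimension. It holds for every pair of classes, including pairs that never meet on the source, and it needs no margin or bound on the weights. Replacing $f\circ P$ by $h$ would make it false, as the construction in Appendix E shows.

The small difference between $f$ and $f\circ P$ still matters. A target can lie very near a decision boundary, or far out in a direction that $h$ ignores. Our surrogate searches over these differences.

### 4.3 A Lifted Surrogate

For a nondegenerate logit critic $b$, define its margin in favor of the reference label:
$$\mu_b(x)=\min_{c\ne h(x)}\big(a^b_{h(x)c}(x)\big)_+ .$$
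For a margin function $\mu\ge0$ and a positive semidefinite matrix $M$ of order $d+1$, the *lifted surrogate* is
$$\Psi(\mu,M)=\mathbb E_{X\sim T}\min\left\{1,\frac{\bar X^\top M\bar X}{\mu(X)^2}\right\},\tag{1}$$
where the integrand is $1$ if $\mu(X)=0$.

The integrand is Chebyshev's bound on the chance that a centered perturbation with covariance $M$ overcomes the margin. It is bounded, so a few target points cannot dominate it. It is also concave in $M$. We maximize it over
$$\mathcal M_r=\left\{M:\ M\succeq\tfrac{r^2}{d+1}I,\ \operatorname{tr}M\le2r^2\right\}.$$

To turn $(b,M)$ into a critic, draw a square matrix $G$ with independent $\mathcal N(0,M)$ columns. Draw an independent scale $\xi\ge1$ with $\Pr(\xi\ge t)=t^{-2}$ for $t\ge1$. For a parameter $\gamma>0$, set
$$g_i=b_i+(\xi/\gamma)\,Gb_i,\qquad i=1,\dots,K.\tag{2}$$
The tail of $\xi$ matches the quadratic part of (1), while its finite mean controls the cost on the source.

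The algorithm maximizes $\Psi(\mu_b,\cdot)$ for each $b$ in a net of logit critics and each $r$ in a geometric grid. It rounds each solution repeatedly and selects a critic on fresh data. Appendix D gives the details and the proof.

**Theorem 7 (Main result).** *Let $S$ be $(B,\beta)$-regular for $h$ and let $T$ be arbitrary. Let $\lambda\ge1$, $\gamma\in(0,1/4]$ and $\epsilon,\delta\in(0,1/2)$, and put*
$$C=32K^3BL/\gamma=O\big(B^2K^4\beta^{-5/2}/\gamma\big).$$
*Given these parameters, $h$, and $\operatorname{poly}(d,C,\lambda,1/\epsilon,\log(1/\delta))$ unlabeled samples from $S$ and $T$, the algorithm runs in time $\operatorname{poly}(d,\log(1/\delta))\,(C\lambda/\epsilon)^{O(K^2)}$. With probability at least $1-\delta$, it returns $g\in\mathcal H$ with*
$$\mathrm d_\lambda(g)\ge\left(\tfrac12-\gamma\right)\Delta_{C\lambda}-\epsilon .$$

### 4.4 Optimality

Neither the fraction $1/2$ nor the restriction to fixed $K$ comes from our method. In the next theorem, proved in Appendix E, the target is finitely supported and given explicitly.

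**Theorem 8.** *(a) Let $K=2$ and $S=\mathcal N(0,I_d)$, and let $h$ classify by the sign of $x_1$. For every fixed $\epsilon>0$, it is NP-hard to distinguish $\Delta_{2^d}\ge1-\epsilon$ from $\Delta_1\le1/2+\epsilon$.*

*(b) Let $K$ and $h$ be part of the input, with $d\le K$, with $S$ uniform on a box, and with every class of mass at least $1/(2K)$. For every fixed integer $p\ge1$, it is NP-hard to distinguish*
$$\inf_{\lambda'\ge1}\Delta_{\lambda'}\ge\kappa\qquad\text{from}\qquad\Delta_\lambda\le\kappa K^{-p},$$
*where $\lambda$ and $1/\kappa$ are given and polynomial in $K$.*

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method therefore achieves a constant $c>1/2$ in Definition 4, even with $C=2^d$. Likewise, no method that is also polynomial in $K$ achieves $c=K^{-O(1)}$, whatever the value of $C$.

## 5 Consequences for Downstream Tasks

We now return to the two uses of disagreement discrepancy. Proofs are in Appendix F.

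### 5.1 Application: Provable Error Bounds

Write $\operatorname{err}_S$ and $\operatorname{err}_T$ for errors against the true labels.

**Corollary 9.** *On the event of Theorem 7, let $\hat{\mathrm d}$ be a held-out estimate within $\epsilon$ of $\mathrm d_\lambda(g)$, and put $U=(\hat{\mathrm d}+2\epsilon)/(1/2-\gamma)$. Then*
$$\Delta_{C\lambda}\le U\le\frac{\Delta_\lambda+3\epsilon}{1/2-\gamma}.$$
*Moreover, for every labeling,*
$$\operatorname{err}_T(h)\le C\lambda\operatorname{err}_S(h)+U+\inf_{f\in\mathcal H}\big[\operatorname{err}_T(f)+C\lambda\operatorname{err}_S(f)\big].$$

The last term is a weighted form of the usual joint error, and it vanishes when the labels are linear in the features. Rosenfeld & Garg (2023) assume that their critic attains at least the discrepancy of the true labeling. Corollary 9 needs no assumption about the success of training. For every target, its computable part is within a dimension-free factor, plus $O(\epsilon)$, of the value $\lambda\operatorname{err}_S(h)+\Delta_\lambda$ that exact maximization would give.

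### 5.2 Application: Detecting Harmful Shift with Many Classes

Theorem 8(b) rules out a near-optimal certificate for every target when $K$ is large. We can still compute one that is always valid and competes with the Bayes value. Let
$$\Omega(\nu)=\sup\{R_T(f):f\in\mathcal H,\ R_S(f)\le\nu\}.$$
This is the worst target error of $h$ over linear labelings on which its source error is at most $\nu$. It is a version of the modulus of transfer of Hanneke & Kpotufe (2024).

**Theorem 10.** *Let $S$ be isotropic log-concave, let each class of $h$ have source mass at least $\beta$, and let $T$ be arbitrary. For $\nu,\epsilon,\delta\in(0,1/2)$, one can compute in time $\operatorname{poly}(d,K,1/\beta,1/\nu,1/\epsilon,\log(1/\delta))$ a number $U$ such that, with probability at least $1-\delta$,*
$$\Omega(\nu)\le U\le\inf_{\lambda\ge1}\big[\Delta^{\rm all}_\lambda+\lambda\Theta\nu\big]+\epsilon,\qquad\Theta=\big(\beta^{-1}\log(3/\nu)\big)^{O(1)}.$$

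For example, if $T\le\lambda S$, the certified error is at most $\lambda\Theta\nu+\epsilon$, and the algorithm need not know $\lambda$. We also obtain what is, to our knowledge, the first fully polynomial TDS learner for multiclass linear classifiers.

**Corollary 11.** *Let $S$ be isotropic log-concave. Suppose both domains are labeled by some $y^\star\in\mathcal H$ whose classes have source mass at least $\beta$. From labeled source data and unlabeled target data, in time $\operatorname{poly}(d,K,1/\beta,1/\epsilon,\log(1/\delta))$, one can output a classifier and accept or reject the target. With probability at least $1-\delta$, acceptance implies target error at most $\epsilon$, and the target is accepted if $\mathrm{TV}(S,T)\le\epsilon/2$.*

## 6 Conclusion

For regular sources and a fixed number of classes, one half is the threshold for efficiently maximizing disagreement discrepancy in the sense of Definition 4. A concave surrogate on the covariance of the critic reaches this threshold against arbitrary targets. With many classes, approximation becomes hard while certification remains tractable.

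These results have limits. The constants $C$ and $\Theta$ are dimension-free but large, and we make no claim that the bounds are numerically useful on current benchmarks. The algorithms assume source regularity and do not test it. The critics are linear in fixed features. Finding the smallest achievable $C$, and verifying regularity from data, remain open.

## A General Tools for Log-Concave Distributions

We use the following published facts.

- **(F1)** Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973).
- **(F2)** A halfspace containing the centroid of a log-concave distribution has mass at least $1/\mathrm e$. An isotropic log-concave density on $\mathbb R$ is at most $1$ (Lovász & Vempala, 2007).
- **(F3)** An isotropic log-concave density on $\mathbb R^2$ is at most $c_1\mathrm e^{-c_2\|x\|}$ for universal $c_1,c_2>0$ (Klivans et al., 2009).
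- **(F4)** For $\nu\le1/2$, a seminorm of a log-concave vector exceeds $O(\log(1/\nu))$ times its mean with probability at most $\nu$ (Borell, 1974).

**Lemma 12.** *Let $Q$ be isotropic log-concave on $\mathbb R^m$ with density $p$. For $\Lambda\ge0$, let $D_\Lambda$ be the convex set $\{p\ge\mathrm e^{-\Lambda}\sup p\}$.*

1. *$Q(D_\Lambda)\ge1-2^m\mathrm e^{-\Lambda/2}$.*
2. *For $z\in D_\Lambda$, $s\in[0,1/2]$ and measurable $A$, we have $Q((1-s)A+sz)\ge\mathrm e^{-s(2m+\Lambda)}Q(A)$.*
3. *Let $A$ be convex with $Q(A)\ge\beta$, and let $z=\mathbb E[X\mid X\in A]$. Then $\|z\|\le\beta^{-1/2}$. Every convex $A'$ with $Q(A\setminus A')\le\beta/10$ contains the ball of radius $\beta/4$ about $z$.*

*Proof.* (1) Outside $D_\Lambda$ we have $p\le\mathrm e^{-\Lambda/2}\sqrt{p\sup p}$. For every $x_0$,
$$\int\sqrt{p(x)p(x_0)}\,dx\le\int p\big((x+x_0)/2\big)\,dx=2^m.$$

(2) We have $p((1-s)x+sz)\ge p(x)^{1-s}p(z)^s\ge\mathrm e^{-s\Lambda}p(x)$. The Jacobian is $(1-s)^m\ge\mathrm e^{-2sm}$.

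(3) For a unit vector $u$, $\langle u,z\rangle^2\le\mathbb E[\langle u,X\rangle^2\mid X\in A]\le1/\beta$. Suppose a point $x$ of the ball is outside $A'$. Then some open halfspace with $x$ on its boundary misses $A'$. By both parts of (F2), this halfspace meets $A$ in mass at least $\beta/\mathrm e-\beta/4>\beta/10$, a contradiction. ∎

## B Proofs for Sections 3.3 and 4.1

*Proof of Proposition 3.* (a) For (R2), take $Q=S_F$. For (R1), project onto a plane containing $\nabla a$ and $\nabla v$, adding an independent Gaussian coordinate if $d=1$. Put $r=\|v\|$. On the disc of integer radius $j\ge1$, the event $|a|\le|v|$ implies $|a|\le2jr$.

If $\|\nabla a\|\ge1/(4j)$, this part of the disc has area at most $32j^3r$. Otherwise $|a|>1/2$ on the disc. In that case the part is empty unless $r>1/(4j)$, and then its area is at most $\pi j^2\le4\pi j^3r$. Summing over the annuli $j-1\le\|x\|<j$ with (F3) gives probability $O(r)$.

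(b) Let $a_Y=a(\cdot+Y)$, and let $u$ be a unit vector parallel to $\nabla a$. The norms $\|a_Y\|$ and $\|a\|$ differ by a factor of at most $1+|\langle u,Y\rangle|$, and similarly for $v$. Given $Y$, part (a) bounds the probability in (R1) by $O(\|v_Y\|/\|a_Y\|)$. By Cauchy–Schwarz, its expectation is $O((1+\sigma)^2\|v\|)$.

For (R2), let $Q$ be standard Gaussian on $F$, and let $Y_F$ be the projection of $Y$. Jensen's inequality gives
$$\frac{dS_F}{dQ}(x)=\mathbb E\,\mathrm e^{\langle x,Y_F\rangle-\|Y_F\|^2/2}\ge\mathrm e^{-K\sigma^2}.$$
Convexity gives $\mathrm{KL}(S_F\|Q)\le K\sigma^2$. By data processing, $S_F(A)\log(1/Q(A))\le K\sigma^2+\log2$ for every $A$. Each class therefore has $Q$-mass at least $\exp(-(K\sigma^2+1)/\beta_0)$. ∎

*Proof of Proposition 5.* Put $\eta=\epsilon/(C\lambda)$. Let $\zeta$ equal $1$ with probability $1-\epsilon$ and $-(1-\epsilon)/\epsilon$ otherwise. Let $T$ be the law of $\pm(\eta,\zeta)$ with an independent fair sign. The critic with score difference $x_1-2\eta x_2$ has $R_T=1-\epsilon$ and $R_S\le\eta$. Hence $\Delta_{C\lambda}\ge1-2\epsilon$.

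For a score difference $u=w_0+w_1x_1+w_2x_2$, the common surrogate is proportional to
$$\lambda\,\mathbb E_S\,\ell(\operatorname{sgn}(x_1)u)+\mathbb E_T\,\ell(-\operatorname{sgn}(x_1)u),\qquad\ell(t)=\log(1+\mathrm e^{-t}).$$
Under both distributions, $\operatorname{sgn}(x_1)(w_0+w_2x_2)$ has mean zero given $|x_1|$. Strict Jensen's inequality forces $w_0=w_2=0$ at a minimizer. The remaining function of $w_1$ is convex and coercive, with derivative $(\eta-\lambda\sqrt{2/\pi})/2<0$ at zero. So the minimizer has $w_1>0$ and predicts as $h$ does. ∎

## C Proofs for Section 4.2

We first show that a change of biases that alters few predictions must be small. If no prediction changed, the integral $Z(t)$ below would be log-convex. Prékopa's theorem says that it is log-concave.

**Lemma 13.** *Let $Q$ be log-concave, let $g_1,\dots,g_K$ be affine, and let $\delta_1,\dots,\delta_K\in\mathbb R$. Let $G_1,\dots,G_K$ be disjoint measurable sets such that $g_i-g_j\ge|\delta_i-\delta_j|$ on $G_i$ for all $j$. Fix $y\ne c$, and put*
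$$\kappa=1-\sum_iQ(G_i),\qquad\pi_i=\int_{G_i}\mathrm e^{g_y-g_i}\,dQ.$$
*Then $\min\{1,|\delta_c-\delta_y|\}\cdot\min\{\pi_y,\pi_c\}\le6\kappa$.*

*Proof.* Assume the left side is positive. By subtracting common terms and possibly negating all $\delta_i$, we may take $g_y=0$ and $\delta_y=0<\delta_c$. Let $\theta=\min\{1,\delta_c\}$. Clip every $\delta_i$ to $[0,\theta]$, and then subtract the $\pi$-weighted mean. The hypothesis is preserved, and now
$$|\delta_i|\le\theta,\qquad\sum_i\pi_i\delta_i=0,\qquad\delta_c-\delta_y=\theta.$$

The function $\phi_t(x)=\max_i(g_i(x)+t\delta_i)$ is convex in $(x,t)$. By (F1), $Z(t)=\int\mathrm e^{-\phi_t}dQ$ is log-concave. Hence $Z(t)\le Z(0)$ for some $t\in\{-1,1\}$.

On $G_i$ we have $\phi_0=g_i$ and $\phi_t=g_i+t\delta_i$. Elsewhere $\phi_0\ge0$ and $\phi_t\le\phi_0+\theta$, so $\mathrm e^{-\phi_t}-\mathrm e^{-\phi_0}\ge-\theta$. Since $\mathrm e^{-x}\ge1-x+x^2/3$ on $[-1,1]$,
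$$0\ge Z(t)-Z(0)\ge\tfrac13\sum_i\pi_i\delta_i^2-\theta\kappa\ge\tfrac16\min\{\pi_y,\pi_c\}\,\theta^2-\theta\kappa .$$
Dividing by $\theta$ gives the claim. ∎

Translating the input in a direction ignored by $h$ changes only the biases of a critic. We combine the translation with a slight contraction to keep the distribution under control.

*Proof of Theorem 6.* Let $F$ be spanned by $E$ and the vectors $\nabla(f_i-f_1)$, so $m=\dim F\le2K$. Both classifiers depend only on the projection onto $F$. Take $Q$ from (R2). Then
$$\epsilon:=Q(f\ne h)\le BR_S(f)\le\beta/10,$$
so $f$ predicts every class somewhere.

Fix $y\ne c$. The vector $w=\nabla(f_c-f_y)$ is therefore nonzero, and we rescale $f$ so that $\|w\|=\sqrt\beta/7$. We claim that
$$\|w-Pw\|\le LR_S(f)\,\|w\|.\tag{3}$$

Assume $w\ne Pw$. Let $u=(w-Pw)/\|w-Pw\|$ and $s=\beta/(200K)$, and define $H_\pm(x)=(1-s)x\pm su/4$. Lemma 12(1) gives $Q(D_{6m})\ge9/10$. Lemma 12(3), applied to the whole space, then gives $\pm u/4\in D_{6m}$.

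By Lemma 12(2), the law of $H_\pm(X)$ for $X\sim Q$ is at most $\mathrm e^{16Ks}Q\le(1+\beta/10)Q$. Taking complements, it gives each class of $h$ mass at least $0.9\beta$.

Set
$$g_i(x)=f_i((1-s)x),\qquad\delta_i=s\langle\nabla f_i,u\rangle/4,\qquad G_i=\{x:f(H_+x)=f(H_-x)=i\}.$$
Since $f_i\circ H_\pm=g_i\pm\delta_i$, these satisfy the hypothesis of Lemma 13. Since $u\perp E$, we have $h\circ H_+=h\circ H_-$. Outside a set of mass $3\epsilon$, the critic agrees with $h$ at both $H_+x$ and $H_-x$. Thus $\kappa\le3\epsilon$ and $Q(G_i)\ge0.6\beta$ for all $i$.

The function $g_c-g_y$ has variance at most $\beta/49$. By Chebyshev's inequality, it is within $1/2$ of its mean outside a set of mass $\beta/10$. It is nonpositive on $G_y$, so its mean is at most $1/2$. It is therefore at most $1$ on a part of $G_c$ of mass at least $\beta/2$. This gives $\min\{\pi_y,\pi_c\}\ge\beta/(2\mathrm e)$.

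Finally, $\delta_c-\delta_y=s\|w-Pw\|/4<1$. Lemma 13 yields $s\|w-Pw\|/4\le100\epsilon/\beta$. Substituting $s$ and $\|w\|$ proves (3).

For $a=f_c-f_y$, (3) gives $\|a-a\circ P\|\le LR_S(f)\|a\|<\|a\|$. So $a\circ P\ne0$, and the normalizations of $a$ and $a\circ P$ are within $2LR_S(f)$ of each other. ∎

## D Proofs for Section 4.3

The first two lemmas pass from critics to matrices and back.

**Lemma 14.** *Let $b$ be nondegenerate. Suppose each $f_i-f_j$ is a positive multiple of $a^b_{ij}+v_{ij}$, where $v_{ji}=-v_{ij}$. Under (R1),*
$$S(f\ne b)\le B\sum_{i<j}\|v_{ij}\|,\qquad\Psi\Big(\mu_b,\sum_{i<j}v_{ij}v_{ij}^\top\Big)\ge R_T(f).$$

*Proof.* If $b(x)=i$ and $f(x)=j\ne i$, then $0\le a^b_{ij}(x)\le-v_{ij}(x)$. The first bound follows from (R1) and a union bound over unordered pairs.

If $h(x)=y$ and $f(x)=c\ne y$, then $a^b_{yc}(x)\le-v_{yc}(x)$. So $\mu_b(x)^2\le v_{yc}(x)^2$, and the integrand of (1) equals $1$. ∎

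**Lemma 15.** *Under (R1), for $M\succ0$, the random critic (2) satisfies*
$$\mathbb ER_T(g)\ge(\tfrac12-\gamma)\,\Psi(\mu_b,M),\qquad\mathbb ER_S(g)\le R_S(b)+K^2B\sqrt{\operatorname{tr}M}/\gamma .$$

*Proof.* Each $g_i-g_j$ is a positive multiple of $a^b_{ij}+(\xi/\gamma)Ga^b_{ij}$, and $Ga^b_{ij}\sim\mathcal N(0,M)$. Since $\mathbb E\xi=2$, Lemma 14 gives the second bound.

For the first bound, fix $x$. Let $y=h(x)$, let $c$ attain $\mu_b(x)$, and put $\sigma^2=\bar x^\top M\bar x>0$. The event $\xi\sigma\ge\mu_b(x)$ has probability $\min\{1,\sigma^2/\mu_b(x)^2\}$. Given any such $\xi$, we have $g_y(x)<g_c(x)$ with probability at least $\Pr(\mathcal N(0,1)<-\gamma)\ge1/2-\gamma$. Averaging over $x\sim T$ completes the proof. ∎

The next two lemmas make the search efficient. We write the scores of logit critics in an orthonormal basis of $E$, so each has at most $K$ coefficients.

**Lemma 16.** *For $\eta\in(0,1)$, one can construct in time $(K/\eta)^{O(K^2)}$ a set $\mathcal N_\eta$ of nondegenerate logit critics such that every nondegenerate logit critic is within $\rho$-distance $\eta$ of one of them.*

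*Proof.* Let $n=\lceil2\sqrt K/\eta\rceil$. In the parameter space, which has dimension at most $K^2$, consider the hyperplanes
$$(b_i-b_j)_l=\tfrac qn\,(b_i-b_j)_{l'}$$
for all classes $i,j$, coordinates $l,l'$ and integers $|q|\le n$. Their arrangement has $(K/\eta)^{O(K^2)}$ faces. Inserting the hyperplanes one at a time and using linear programming finds a point in each face. Keep the nondegenerate points.

For two points of one face, the differences $b_i-b_j$ have the same signs and a common coordinate of largest modulus. Their ratios to that coordinate agree within $1/n$. After Euclidean normalization they are within $2\sqrt K/n\le\eta$. ∎

**Lemma 17.** *Fix $r>0$ and an efficiently computable margin function $\mu$. With probability at least $1-\delta$, one can find an $\epsilon$-optimal point of $\Psi(\mu,\cdot)$ on $\mathcal M_r$, and the optimal value within $\epsilon$, using $\operatorname{poly}(d,1/\epsilon,\log(1/\delta))$ target samples and time.*

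*Proof.* Apart from the fixed set $\{\mu=0\}$, the superlevel sets of the integrand are halfspaces in the features $\bar x\bar x^\top/\mu(x)^2$. They have VC dimension $O(d^2)$, so the empirical objective converges uniformly at a polynomial rate.

A point with $r^2\|\bar x\|^2\ge(d+1)\mu(x)^2$ contributes the constant $1$ on $\mathcal M_r$. Every other point contributes a concave function of $M/r^2$ that is $(d+1)$-Lipschitz in Frobenius norm. The rescaled domain has diameter $O(1)$, so projected supergradient ascent needs $O(d^2/\epsilon^2)$ steps. ∎

*Proof of Theorem 7.* Put $\eta=\epsilon/(C\lambda)$. The algorithm has three steps.

1. For each $b\in\mathcal N_\eta$ and each $r\in\{\eta,2\eta,4\eta,\dots\}$ with $r\le6K$, maximize $\Psi(\mu_b,\cdot)$ on $\mathcal M_r$ to accuracy $\epsilon/8$.
2. Round each solution by (2), independently $O(\epsilon^{-1}\log(1/\delta))$ times.
3. On fresh samples, estimate $\mathrm d_\lambda$ within $\epsilon/8$ for all rounded critics and for $h$. Return the best.

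Lemmas 16 and 17, Hoeffding's inequality and a union bound give the stated time and sample bounds. They also show that steps 1 and 3 succeed except with probability $\delta/2$.

Choose $f$ with $\mathrm d_{C\lambda}(f)\ge\Delta_{C\lambda}-\epsilon/8$. If $\mathrm d_{C\lambda}(f)\le0$, the candidate $h$ suffices. Otherwise $R_S(f)<1/C<1/L$.

Put $\varrho=2LR_S(f)+\eta\le3$. Theorem 6 and Lemma 16 give $b\in\mathcal N_\eta$ with $\rho(f,b)\le\varrho$. The grid contains some $r\in[K\varrho,2K\varrho]$.

Apply Lemma 14 with $v_{ij}=a^f_{ij}-a^b_{ij}$. It gives $R_S(b)\le\varrho+K^2B\varrho/2$, and a matrix $M_0$ with $\operatorname{tr}M_0\le r^2$ and $\Psi(\mu_b,M_0)\ge R_T(f)$. The matrix $M_0+r^2I/(d+1)$ lies in $\mathcal M_r$. So the solution found for $(b,r)$ has value at least $R_T(f)-\epsilon/8$.

By Lemma 15, its rounding $g$ satisfies
$$\mathbb ER_T(g)\ge(\tfrac12-\gamma)R_T(f)-\frac\epsilon8,\qquad\mathbb ER_S(g)\le\frac{4K^3B\varrho}{\gamma}\le\frac C4R_S(f)+\frac{\epsilon}{8\lambda}.$$
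Since $1/4\le1/2-\gamma$, we obtain $\mathbb E\,\mathrm d_\lambda(g)\ge(1/2-\gamma)\,\mathrm d_{C\lambda}(f)-\epsilon/4$.

The variable $1-\mathrm d_\lambda(g)$ is nonnegative with mean at most $2$. By Markov's inequality, each rounding has $\mathrm d_\lambda(g)\ge\mathbb E\,\mathrm d_\lambda(g)-\epsilon/8$ with probability at least $\epsilon/17$. Step 2 produces such a critic except with probability $\delta/2$. Step 3 loses at most $\epsilon/4$, and the losses sum to less than $\epsilon$. ∎

## E Proofs for Section 4.4

*Proof of Theorem 8(a).* Guruswami & Raghavendra (2009) prove the following for every fixed $\epsilon'>0$. Given labeled points $(z,y)\in\mathbb Q^{d-1}\times\{\pm1\}$, it is NP-hard to tell whether some halfspace classifies a fraction $1-\epsilon'$ correctly, or none classifies more than $1/2+\epsilon'$ correctly.

Take $\epsilon'=\epsilon/2$, and let $T$ be uniform on the points $(-y\eta,z)$ for a small $\eta>0$. A critic disagrees with $h$ at such a point exactly when it predicts $y$.

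In the first case, linear programming bounds give an affine $v$ with $yv(z)\ge1$ on a fraction $1-\epsilon'$ of the points and $\|v\|\le W$. Here $W$ is an explicit number of polynomial bit length. The score difference $x_1+2\eta v(z)$ has $R_T\ge1-\epsilon'$, and $R_S=O(\eta W)$ by Proposition 3. Choosing $\eta$ to be a small multiple of $\epsilon'2^{-d}/W$ gives $\Delta_{2^d}\ge1-\epsilon$.

In the second case, consider any score difference $wx_1+v(z)$. If $w>0$, disagreement at a target point requires $yv(z)>0$, so $R_T\le1/2+\epsilon'$. If $w\le0$, the critic cannot agree with $h$ at both $(x_1,z)$ and $(-x_1,z)$ for $x_1\ne0$, so $R_S\ge1/2$. Either way $\mathrm d_1\le1/2+\epsilon$. ∎

*Proof of Theorem 8(b).* It is NP-hard to tell whether an $n$-vertex graph has an independent set of size at least $n^{0.9}$, or none larger than $n^{0.1}$ (Zuckerman, 2007). We may assume $n$ is large.

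List the edges and the singleton vertex sets as $e=1,\dots,m$, so $n\le m\le n^2$. Put $a_{0e}=1$. For a vertex $j$, put $a_{je}=-1/4$ if $j\in e$ and $a_{je}=0$ otherwise.

**The source and the classifier.** Let $S$ be uniform on
$$(s,t,z)\in[-1,n+1]\times[0,m+1]\times[-1,1]^n.$$
Set $z_0=0$ and $\eta=1/(20m^2)$. For $0\le j\le n$ and $0\le i\le m$, define
$$\ell_{ji}=s-j+\eta z_j+\eta\sum_{e\le i}a_{je}(t-e).$$
On the box, $|\ell_{ji}-(s-j)|\le1/10$.

The classes are the pairs $(J,i)$ with $0\le J\le n$ and $0\le i\le m$, together with one class $*$. We also write $(-1,i)$ for $*$. For positive weights $\omega_0,\dots,\omega_n$, define
$$f^\omega_{Ji}=\sum_{j\le J}\omega_j\ell_{ji},\qquad f^\omega_*=0.$$
Call $\omega$ *feasible* if $\sum_{j\in e}\omega_j<4\omega_0$ for all $e$. Let $h$ be the classifier with all weights equal to $1$.

For feasible $\omega$ and $J\ge0$, the difference $f^\omega_{Je}-f^\omega_{J,e-1}$ is a positive multiple of $t-e$. Almost everywhere on the box, the best row is therefore $i=\lfloor t\rfloor$. Since $\ell_{ji}$ decreases in $j$, the best $J$ is the last with $\ell_{Ji}>0$, or $-1$ if there is none.

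Thus $R_S(f^\omega)=0$ for all feasible $\omega$. Each class has mass at least $0.8/((n+2)(m+1))\ge1/(2K)$.

**The target.** Let $q=12p$. Draw $q$ vertices independently and uniformly, and let $N_j$ count the draws of $j$. Output the point with $s=-3.25q$, $t=0$ and $z_j=(N_j+j-s)/\eta$. At this point $\ell_{00}=-3.25q$ and $\ell_{j0}=N_j$ for $j\ge1$, so $h$ predicts $*$. The support has size at most $n^q$.

**Large independent set.** Put $\omega_0=1$, with $\omega_j=3.5$ on the independent set and $\omega_j=0.25$ elsewhere. These weights are feasible. The critic disagrees with $h$ whenever all draws lie in the set. Hence $\Delta_{\lambda'}\ge\kappa:=n^{-q/10}$ for all $\lambda'$.

**No large independent set.** Let $\lambda=n^c$ for a sufficiently large constant $c$. Suppose $\mathrm d_\lambda(f)>0$, so $R_S(f)<1/\lambda$. Write $\approx$ for equality of all coefficients up to $n^{O(1)}/\lambda$, where the exponent does not depend on $c$.

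On each region below, with $z\in[-1,1]^n$, the classifier $h$ chooses between two classes by the sign of an affine function $\ell$.

| Classes | $\ell$ | Region |
|---|---|---|
| $(J-1,i)$ and $(J,i)$ | $\ell_{Ji}$ | $-\frac12\le\ell\le\frac12$, $\ i\le t\le i+1$ |
| $(J,e-1)$ and $(J,e)$ | $t-e$ | $-\frac12\le\ell\le\frac12$, $\ J+0.2\le s\le J+0.8$ |

Each region has mass $n^{-O(1)}$. An affine map sends it to $[-1,1]^d$ with $x_1=2\ell$, and this map and its inverse have coefficients bounded by $n^{O(1)}$.

In these coordinates, write the critic's score difference for the two classes as $wx_1+v(x_2,\dots,x_d)$. If $w\le0$, it conflicts with $h$ on at least half of the cube, as in part (a). This is impossible for large $c$. So $w>0$, and it conflicts on a fraction
$$\tfrac12\,\mathbb E\min\{1,|v|/w\}\ge c_3\min\{1,\|v\|/w\},$$
where $c_3>0$ is universal, by the Paley–Zygmund inequality. Hence $v/w\approx0$.

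There are therefore positive numbers $\omega_{Ji}$ and $\sigma_{Je}$ such that, after rescaling $f$ to make the largest of them $1$,
$$f_{Ji}-f_{J-1,i}\approx\omega_{Ji}\ell_{Ji},\qquad f_{Je}-f_{J,e-1}\approx\eta\sigma_{Je}(t-e).\tag{4}$$
Put $\sigma_{-1,e}=0$. Summing (4) around a cycle of neighboring classes gives
$$\omega_{Je}\ell_{Je}-\omega_{J,e-1}\ell_{J,e-1}\approx\eta(\sigma_{Je}-\sigma_{J-1,e})(t-e).$$

Comparing coefficients of $s$ shows $\omega_{Ji}\approx\omega_J:=\omega_{J0}$. Comparing coefficients of $t$ then shows $\sigma_{Je}\approx\sum_{j\le J}\omega_ja_{je}$. Since $\sigma_{ne}>0$,
$$\sum_{j\in e}\omega_j\le4\omega_0+n^{O(1)}/\lambda\quad\text{for all }e.$$
Every number $\omega_{Ji}$ or $\sigma_{Je}$ is thus at most $4\omega_0+n^{O(1)}/\lambda$, which forces $\omega_0\ge1/5$. Rescale so that $\omega_0=1$. Then all $\omega_j\le4.1$, and the set $I=\{j:\omega_j>2.1\}$ is independent.

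Target points have coordinates bounded by $n^{O(1)}$ and have $t=0$. There, (4) gives
$$f_{Ji}-f_*\le-3.25q+\sum_{j\ge1}\omega_jN_j+n^{O(1)}/\lambda.$$
Disagreement therefore requires at least half of the draws to lie in $I$. Since $|I|\le n^{0.1}$ and $K\le n^4$, we get $R_T(f)\le2^qn^{-0.45q}\le\kappa K^{-p}$ for large $n$. ∎

## F Proofs for Section 5

*Proof of Corollary 9.* The bounds on $U$ follow from Theorem 7 and $\mathrm d_\lambda(g)\le\Delta_\lambda$. For any $f\in\mathcal H$,
$$\operatorname{err}_T(h)\le\operatorname{err}_T(f)+R_T(f)\le\operatorname{err}_T(f)+C\lambda R_S(f)+\Delta_{C\lambda}.$$
Now use $R_S(f)\le\operatorname{err}_S(h)+\operatorname{err}_S(f)$. ∎

For Theorem 10, we first show that all critics close to $h$ can together change only a small set of predictions.

**Lemma 18.** *Let $Q$ be isotropic log-concave on $\mathbb R^m$, let each class of $h$ have mass at least $\beta$, and let $0<\nu\le\beta/10$. Call $f\in\mathcal H$ admissible if $Q(f\ne h)\le\nu$. Let $A_y$ be the set of points that every admissible $f$ labels $y$. Then*
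$$Q\Big(\bigcup_yA_y\Big)\ge1-\nu\,\big(m\beta^{-1}\log(1/\nu)\big)^{O(1)}.$$

*Proof.* By Lemma 12(1) and (F4), there is $\Lambda=O(m\log(1/\nu))$ with $\Lambda\ge1$ such that the convex set $D=D_\Lambda\cap\{\|x\|\le\Lambda\}$ has mass at least $1-\nu$. Put $\tau=1/(4m+2\Lambda)$. By Lemma 12(2), a homothety with center in $D$ and ratio in $[1-\tau,1]$ maps any set to one of at least half its mass.

Fix a class. Let $\Gamma$ be its cell under $h$, with centroid $z$. Let $W$ be the union of its cells under all admissible critics. It suffices to bound the outer measure of $(W\cap D)\setminus\Gamma$ and sum over the $K\le1/\beta$ classes.

By Lemma 12(3), both $\Gamma$ and $D$ contain the ball of radius $\beta/4$ about $z$. So the closure of $\Gamma$ is $\{N\le1\}$, where $N=\max_j\ell_j$ for fewer than $K$ affine functions with $\ell_j(z)=0$ and $\|\nabla\ell_j\|\le4/\beta$. On $D$ we have $N\le t^*:=8\Lambda/\beta$.

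Let $r_j=\sup_{x\in W\cap D}(\ell_j(x)-1)_+$. We claim that
$$Q(\Gamma\cap\{\ell_j>1-\tau r_j\})\le3\nu.\tag{5}$$
This is trivial if $r_j=0$. Otherwise take $x\in D$ in an admissible cell $\Gamma'$, with $\ell_j(x)=1+r>1$. The homothety with center $x$ and ratio $1-\tau$ maps $\Gamma\cap\Gamma'\cap\{\ell_j>1-\tau r\}$ into $\Gamma'\setminus\Gamma$, by convexity of $\Gamma'$. So that set has mass at most $2\nu$. Adding $Q(\Gamma\setminus\Gamma')\le\nu$ and letting $r\to r_j$ proves (5).

Now define
$$V(t)=Q\big(\ell_j\le1+\min\{r_j,t\}\text{ for all }j\big).$$
This function is log-concave by (F1), and $V(0)=Q(\Gamma)\ge\beta$. The mass we must bound is at most $V(t^*)-V(0)$.

Put $r_j'=\min\{r_j,\tau\}$. The set $\{1<N=\ell_j\le1+r'_j\}$ is covered by $\lceil1/\tau\rceil$ layers of the form $\{t-\tau r'_j<N=\ell_j\le t\}$ with $1\le t\le1+\tau$. The homothety with center $z$ and ratio $1/t$ maps such a layer into the set in (5), up to a null set. Each layer thus has mass at most $6\nu$, and $V(\tau)-V(0)\le12K\nu/\tau$.

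Since $V\le1$ and $\log V$ is concave,
$$V(t^*)-V(0)\le\log\frac{V(t^*)}{V(0)}\le\frac{t^*}{\tau}\log\frac{V(\tau)}{V(0)}\le\frac{12Kt^*\nu}{\tau^2\beta}.\qquad∎$$

*Proof of Theorem 10.* Write "poly" for a quantity bounded by $(\beta^{-1}\log(3/\nu))^{O(1)}$, and take the exponent in $\Theta$ large. If $\Theta\nu\ge1$, output $1$. Otherwise $\nu$ is small enough for every step below. Proposition 3 gives $B=O(1)$.

**The algorithm.** Put $\nu_1=(1+K^2BL)\nu$, and draw $n=\lfloor1/(10\nu_1)\rfloor$ source points. Let $\mathcal V$ be the polyhedral cone of logit critics $b$ with $b_{h(x)}(x)\ge b_c(x)$ for all sampled $x$ and all $c$. For $y=h(x)$, define
$$\mu(x)=\min_{c\ne y}\ \min\big\{((b_y-b_c)(x))_+:\ b\in\mathcal V,\ \|b_y-b_c\|_\infty=1\big\}.$$
The sup norm is taken in the coordinates used for Lemma 16. Each value of $\mu$ is computed by $O(K^2)$ linear programs.

Put $r=K^2L\nu$. Use Lemma 17 to estimate $\max_{\mathcal M_r}\Psi(\mu,\cdot)$ within $\epsilon/4$, with failure probability $0.05$. Output this estimate plus $\epsilon/2$ as $U$.

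**Lower bound.** Independently of the samples, fix $f$ with $R_S(f)\le\nu$ and $R_T(f)\ge\Omega(\nu)-\epsilon/4$. By Theorem 6 and Lemma 14, the critic $b=f\circ P$ has $R_S(b)\le\nu_1$. So $b\in\mathcal V$ with probability at least $0.9$, and in that case $\mu\le\sqrt K\mu_b$.

The matrix $M_0$ from Lemma 14 has $\operatorname{tr}(KM_0)\le2K^3L^2\nu^2\le r^2$. It satisfies $\Psi(\mu,KM_0)\ge\Psi(\mu_b,M_0)\ge R_T(f)$. Adding $r^2I/(d+1)$ makes $KM_0$ feasible, so $U\ge\Omega(\nu)$.

**Upper bound.** On any $N$ points, the predictions of a logit critic are determined by the signs of $NK^2$ linear forms in at most $K^2$ parameters. The disagreement sets therefore have VC dimension $O(K^2\log K)$. By the realizable VC bound (Blumer et al., 1989), with probability $0.95$ every logit critic agreeing with $h$ on the sample has
$$R_S\le\nu_2:=O(K^3\log n/n)\le\text{poly}\cdot\nu.$$

Apply Lemma 18 on $E$, with $Q=S_E$ and level $\nu_2$. Each $A_y$ is an intersection of convex cells, so it is convex. By Lemma 12(3), it contains the ball of radius $\beta/4$ about the class centroid $z_y$.

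Let $b\in\mathcal V$ and $t>0$. Almost surely $h$ has no ties on the sample, so the critic with scores $b_i+th_i$ agrees with $h$ there. Letting $t\to0$ shows that $a=b_y-b_c$ is nonnegative on $A_y$ and nonpositive on $A_c$. It thus vanishes between $z_y$ and $z_c$, at a point of norm at most $\beta^{-1/2}$. This gives $\|\nabla a\|\ge\sqrt\beta\,\|a\|_\infty$.

Let $s\le1/2$ and suppose $Px\in(1-s)A_y+sz_y$. Then $A_y$ contains the ball of radius $s\beta/4$ about $Px$, so $\mu(x)\ge s\beta^{3/2}/4$. By Lemma 12, $z_y\in D_\Lambda$ for some $\Lambda=O(K+\log(1/\beta))$, and the contraction loses at most a fraction $\text{poly}\cdot s$ of the mass of $A_y$. Together with Lemma 18, this yields
$$S(\mu<t)\le\text{poly}\cdot(\nu+t)\qquad\text{for all }t>0.$$

Fix $M\in\mathcal M_r$ and let $\psi$ be the integrand of (1). Isotropy gives $\mathbb E_S\bar X^\top M\bar X\le2r^2$. By (F4), outside source mass $\nu$ we have $\bar x^\top M\bar x\le r_1^2$, where $r_1=O(r\log(1/\nu))$. Therefore
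$$\mathbb E_S\psi\le\nu+\int_0^1S\big(\mu<r_1/\sqrt u\big)\,du\le\text{poly}\cdot(\nu+2r_1)\le\Theta\nu.$$
Since $0\le\psi\le1$, we have $\mathbb E_T\psi\le\Delta_\lambda^{\rm all}+\lambda\,\mathbb E_S\psi$ for every $\lambda$. This proves the upper bound.

Both bounds hold with probability at least $0.8$. The median of $O(\log(1/\delta))$ independent runs satisfies them with probability at least $1-\delta$. ∎

*Proof of Corollary 11.* Take $\Theta$ from Theorem 10 for class mass $\beta/2$. Choose $\nu\le\beta/2$ with $\Theta\nu\le\epsilon/4$ and $1/\nu=\operatorname{poly}(1/\beta,1/\epsilon)$.

Almost surely $y^\star$ has no ties on a source sample, so linear programming finds a consistent $h\in\mathcal H$. By the VC bound, a polynomial sample gives $\operatorname{err}_S(h)\le\nu$ with probability $1-\delta/2$. Every class of $h$ then has mass at least $\beta/2$.

Run Theorem 10 with accuracy $\epsilon/4$ and failure probability $\delta/2$, and accept if $U\le\epsilon$. Acceptance gives $\operatorname{err}_T(h)\le\Omega(\nu)\le\epsilon$. Since $\Delta_1^{\rm all}=\mathrm{TV}(S,T)$, any target with $\mathrm{TV}(S,T)\le\epsilon/2$ is accepted. ∎
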